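\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,stmaryrd}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}

\begin{document}
\title{Sharp Constants and Universally Optimal Schemes for Locally Private Distribution Estimation under Symmetric Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimax estimation of a distribution on $k$ symbols from a large number of $\epsilon$-locally differentially private samples. Ye and Barg proved that subset selection is order optimal under the $\ell_1$ and $\ell_2^2$ losses when $e^\epsilon\ll k$, and later found the leading constant under $\ell_u^u$ for $1\le u\le2$. All these losses are sums over the coordinates.

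We find the leading constant for any fixed power $u\ge1$ of \emph{every} permutation-invariant norm, throughout the region $e^\epsilon\ll k$. There is a sharp threshold at $e^\epsilon\sim\theta_u\log k$. Below it, one scheme and one estimator attain the exact large-sample minimax risk for all these norms at once. Above it, no scheme is optimal for both the $\ell_2$ and the $\ell_\infty$ norm. For $1\ll e^\epsilon\ll k$ we express the constant through an explicit family of Gaussian vectors, up to a factor $1+o(1)$ that is uniform in the norm.
\end{abstract}

\section{Introduction}
Under local differential privacy each individual randomizes his or her record before releasing it. A basic task in this model is to estimate a distribution on $k$ symbols from $n$ randomized samples. The privatization scheme is fixed when the data are collected, but the estimate may later be judged by its total error, by its largest error, or by its error on the $s$ worst symbols. In this paper we ask what the best accuracy is under each such criterion, and when a single scheme is best for all of them.

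\subsection{\em Existing results:}
Duchi, Jordan and Wainwright \cite{DJW} found the order of the minimax risk for small $\epsilon$. The subset selection schemes were introduced by Wang et al.\ \cite{Wang} and by Ye and Barg \cite{YB}. The main theorem of \cite{YB} states that for $e^\epsilon\ll k$ and large $n$, subsets of size about $k/(e^\epsilon+1)$ are order optimal under the $\ell_1$ and $\ell_2^2$ losses.

In \cite{YB2} the same authors showed that this scheme attains the exact leading constant under $\ell_u^u$ for $1\le u\le 2$ and all $k,\epsilon$. Park, Nam and Lee \cite{PNL} attained that constant with block designs and proved finite-sample $\ell_2^2$ optimality among unbiased estimators; see also Pan \cite{Pan}. These arguments use the additivity of the loss. Bounds up to constant or logarithmic factors are known for other $\ell_u$ losses \cite{ACST,CO} and for $\ell_\infty$ \cite{BS,CG}. To our knowledge, the published sharp constants for this problem are confined to additive losses.

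\subsection{\em Our contributions:}
Let the loss be $\|\hat p-p\|^u$, where $u\ge1$ and the norm is invariant under permutations of the coordinates. Let $r_n$ be the private minimax risk. We identify a constant $\theta_u$, with $2\sqrt2\le\theta_1\le4\pi$, and prove the following.
\begin{enumerate}
\item If $\theta<\theta_u$, $k\ge k_0(u,\theta)$ and $e^\epsilon\le\theta\log k$, then for every such norm
\[
\lim_{n\to\infty}n^{u/2}r_n=\Big(\min_{1\le d<k}\frac{(k-1)(de^\epsilon+k-d)^2}{k\,d(k-d)(e^\epsilon-1)^2}\Big)^{u/2}\,\E\|G-\bar G\one\|^u ,
\]
where $G$ is a standard Gaussian vector and $\bar G$ is the mean of its coordinates. This is an equality for each such $k$. It is attained by a scheme and an estimator that do not depend on the norm (Theorem~\ref{thm:univ}(a)).
\item The threshold is sharp. If $\theta>\theta_u$ and $\theta\log k\le e^\epsilon\ll k$, the formula fails for $\ell_\infty$, and every scheme loses a constant factor under $\ell_2$ or under $\ell_\infty$ (Theorem~\ref{thm:univ}(b)).
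\item For $1\ll e^\epsilon\ll k$ we determine the leading constant for every norm, up to a factor $1+o(1)$ (Theorem~\ref{thm:medium}). Together with the first item, this covers the whole region treated in \cite{YB}. For the squared error on the $s$ worst symbols the answer has a closed form, and the optimal subset size can be far from $k/(e^\epsilon+1)$ (Corollary~\ref{cor:top}).
\end{enumerate}
As in \cite{YB2}, the schemes are non-interactive and the limit $n\to\infty$ is taken first. We do not give a rate of convergence in $n$.

Two estimates drive the first result. Any departure from the uniform distribution lets an efficient estimator reduce the variance of almost all coordinates (Lemma~\ref{lem:gain}). The variance of a few coordinates increases, but a permutation-invariant norm reacts only weakly to this (Lemma~\ref{lem:gauss}).

Several tools come from earlier work. The reduction to extremal schemes is from \cite{KOV,YB}, and symmetry reductions are studied in \cite{NPL}. The estimator is Le Cam's one-step estimator; see \cite{St} for efficiency theory under local privacy. We also use harmonic polynomials on subsets of fixed size \cite{Fil}, and an orthogonal expansion of permutation mixtures of the kind used by Han and Niles-Weed \cite{HN}.

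Sect.~\ref{sec:pre} sets up the problem. Sect.~\ref{sec:new} describes the schemes and bounds their risk. Sect.~\ref{sec:lb} proves the lower bounds and the main theorems. Two technical lemmas are proved in the appendices.

\section{Preliminaries and problem formulation}\label{sec:pre}
\textbf{Notation:} Let $k\ge3$ and $\lambda=e^\epsilon>1$. We write $\Delta_k$ for the probability simplex, $p_U$ for the uniform distribution, and $\Pi$ for the orthogonal projection onto $H=\{x\in\R^k:\sum_ix_i=0\}$. For $S\subseteq[k]$ let $\one_S$ be its indicator vector and $x(S)=\sum_{i\in S}x_i$. The coordinatewise product is $x\circ y$, and $|x|_2,|x|_\infty$ are the usual norms. The vector $G$ is standard Gaussian in $\R^k$. The exponent $u\ge1$ is fixed, and $c,C$ denote positive constants depending only on $u$.

\begin{definition}
A scheme $Q$, that is, a Markov kernel from $[k]$ to a measurable space, is \emph{$\epsilon$-private} if $Q(A|i)\le\lambda Q(A|j)$ for all $i,j$ and all measurable $A$. A norm $\|\cdot\|$ on $\R^k$ is \emph{symmetric} if it is invariant under permutations of the coordinates. Invariance under sign changes is not required.
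\end{definition}

We observe $n$ independent samples from $\sum_ip_iQ(\cdot|i)$. For a symmetric norm put
\[
r_n(Q)=\inf_{\hat p}\sup_{p\in\Delta_k}\E\|\hat p-p\|^u,\qquad r_n=\inf_{Q\ \epsilon\text{-private}}r_n(Q),
\]
\[
R(Q)=\liminf_{n\to\infty}\sqrt n\,r_n(Q)^{1/u},\qquad R=\lim_{n\to\infty}\sqrt n\,r_n^{1/u}.
\]
The last limit exists by Proposition~\ref{prop:red}. For a random vector $Z$ define
\[
\nn Z=(\E\|\Pi Z\|^u)^{1/u},\qquad\text{and let}\qquad \kappa=\nn G,\qquad R_0=\max_{x\in\Delta_k}\nn{\sqrt x\circ G}.
\]
The functional $\nn\cdot$ satisfies the triangle inequality. On centered Gaussian vectors it is nondecreasing in the covariance matrix, by Jensen's inequality. We use these facts, and the equivalence of the moments of a seminorm of a Gaussian vector \cite[Cor.~3.2]{LT}, without further comment. For a positive definite operator $I$ on $H$ put $F(I)=\nn{I^{-1/2}\Pi G}$.

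\begin{lemma}\label{lem:convex}
$F$ is nonincreasing, convex, and invariant under permutations of the coordinates.
\end{lemma}
\begin{IEEEproof}
Only convexity needs an argument. Write $I_j=AD_jA^T$, $j=1,2$, with $D_1,D_2$ diagonal in an orthonormal basis of $H$. Then $F(I_j)=\nn{A^{-T}D_j^{-1/2}\Pi G}$. Now use $((D_1+D_2)/2)^{-1/2}\preceq(D_1^{-1/2}+D_2^{-1/2})/2$, monotonicity, and the triangle inequality.
\end{IEEEproof}

By the \emph{medium regime} we mean the limit $\lambda\to\infty$, $k/\lambda\to\infty$. In this regime we write
\[
\xi=\min\{\lambda,\log^{1/4}(k/\lambda)\}\to\infty,\qquad M=\kappa/\sqrt\lambda+R_0 .
\]
The next lemma is proved in Appendix~\ref{ap:gauss}.

\begin{lemma}\label{lem:gauss}
The following hold for large $k$, uniformly over all symmetric norms and all vectors $t,w,x$ as specified.
\begin{enumerate}
\item[(a)] If $t_i\ge-1/2$ for all $i$ and $\sum_i|t_i|\le\log^2k$, then
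\[
\nn{\sqrt{1+t}\circ G}\le\kappa\Big(1+C\,\frac{|\sum_it_i|+\sum_it_i^2}{\log^2k}\Big).
\]
\item[(b)] If $m\le\log^2k$ and $w\in\R^m$, then
$\nn{(w,G_{m+1},\dots,G_k)}\le(1+o(1))\,\kappa\max\{1,|w|_\infty/\sqrt{2\log k}\}$.
\item[(c)] $R_0\le C\kappa/\sqrt{\log k}$.
\item[(d)] In the medium regime, if $0\le x_i\le\xi/\lambda$ and $\sum_ix_i\le1$, then $\nn{\sqrt x\circ G}=o(M)$.
\end{enumerate}
\end{lemma}

\section{The schemes and their risk}\label{sec:new}
For $1\le d<k$, the subset selection scheme $Q_d$ of \cite{Wang,YB} maps $i$ to a $d$-subset $S$ with probability proportional to $1+(\lambda-1)\one\{i\in S\}$. Given a distribution $\nu$ on $\{1,\dots,k-1\}$, the scheme $Q_\nu$ draws $d$ from $\nu$ and applies $Q_d$. All these schemes are $\epsilon$-private. Put
\[
a=\frac dk,\quad b=\frac{\lambda-1}{1+(\lambda-1)a},\quad \tau=\tau_d=ab,\quad v=\frac{d(k-d)}{k(k-1)},\quad\rho=\frac{k-2d}{k-2}.
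\]
Then $0<\tau<1$ and $b=(\lambda-1)(1-\tau)$. When $d$ is fixed, expectations over $S$ refer to a \emph{uniform} $d$-subset. Expanding the products gives, for $w,y\in H$,
\begin{equation}\label{eq:mom}
\E\,w(S)=0,\qquad \E\,w(S)y(S)=v\ip wy,\qquad \E\,w(S)^2y(S)=v\rho\sum_iw_i^2y_i .
\end{equation}
Under $p$, the output of $Q_d$ has density
\[
L(S)=1-\tau+b\,p(S)=1+y(S),\qquad y=b(p-p_U),
\]
with respect to the uniform law. Its Fisher information is given by $x^TI_d(p)x=b^2\E[x(S)^2/L]$, $x\in H$. That of $Q_\nu$ is $I_\nu=\sum_d\nu_dI_d$. These operators are positive definite and continuous on all of $\Delta_k$. Completing the square shows that for every function $\phi$ of $S$,
\begin{equation}\label{eq:var}
x^TI_d(p)x\ge2b\,\E[x(S)\phi]-\E[\phi^2L].
\end{equation}
Taking $x=I_d(p)^{-1}w$, where $w\in H$, gives the Cram\'er--Rao inequality:
\begin{equation}\label{eq:CR}
\text{if }b\,\E[x(S)\phi]=\ip wx\text{ for all }x\in H,\text{ then }w^TI_d(p)^{-1}w\le\E[\phi^2L].
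\end{equation}

By \eqref{eq:mom}, $I_d(p_U)=b^2v\Id$. Let $d^*$ maximize $b^2v$, and define
\[
\sigma^2=\frac1{b^2v}\Big|_{d=d^*}=\frac{(k-1)(d^*\lambda+k-d^*)^2}{k\,d^*(k-d^*)(\lambda-1)^2},\qquad B=\sigma\kappa .
\]
The size $d^*$ is the floor or the ceiling of $k/(\lambda+1)$ \cite{YB,YB2}, and $k/(4\lambda)\le d^*\le k/2$. In the medium regime $\sigma^2\sim4/\lambda$ and $\tau_{d^*}\to1/2$.

To define the estimator, let
\[
z_q(S)=\frac{(\lambda-1)\Pi\one_S}{1+(\lambda-1)q(S)},\qquad f_q(S)=q+I_\nu(q)^{-1}z_q(S)\qquad(q\in\Delta_k).
\]
Average $f_{p_U}$ over the first $\lfloor\sqrt n\rfloor$ samples, and let $\tilde p$ be the Euclidean projection of the result onto $\Delta_k$. The estimate $\hat p$ is the average of $f_{\tilde p}$ over the remaining samples. It does not depend on the loss.

\begin{proposition}\label{prop:est}
Under $Q_\nu$ we have $\limsup_n\sqrt n\,\sup_p(\E\|\hat p-p\|^u)^{1/u}\le\max_pF(I_\nu(p))$. Moreover,
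\begin{equation}\label{eq:order}
\max_pF(I_{d^*}(p))\le C(B+R_0).
\end{equation}
\end{proposition}
\begin{IEEEproof}
The likelihood ratio of $p$ to $q$ is $1+\ip{z_q}{p-q}$, so $f_q$ has mean $p$ under $p$ for every $q$. The functions $f_q$ are uniformly bounded. Their covariance under $p$ is continuous in $(p,q)$ and equals $I_\nu(p)^{-1}$ at $q=p$. Along any sequence $p^{(n)}\to p$ of true distributions, $\tilde p\to p$ in probability. The central limit theorem, applied conditionally on $\tilde p$, shows that $\sqrt n(\hat p-p^{(n)})$ converges to $N(0,I_\nu(p)^{-1})$. Moments converge by Hoeffding's inequality. The first claim follows by compactness.

For $d=d^*$ use \eqref{eq:CR} with $\phi=w(S)/(bv)$. Since $0\le\rho\le1$, \eqref{eq:mom} gives $w^TI_d(p)^{-1}w\le\sigma^2\sum_iw_i^2(1+bp_i)$. If $\lambda<2$, then $b<1$. If $\lambda\ge2$, then $\sigma^2b\le2/\tau\le18$. Thus the variance of coordinate $i$ may be replaced by $2\sigma^2+18p_i$, which proves \eqref{eq:order}.
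\end{IEEEproof}

\subsection{Distributions without large atoms}
The following lemma is proved in Appendix~\ref{ap:gain}. Its point is the term $-c_0aT$, which acts on every coordinate.

\begin{lemma}\label{lem:gain}
Let $k\ge6$, $2\le d\le k/2$, $p\in\Delta_k$ and $y=b(p-p_U)$. Put $\omega_i=\min\{y_i^2,|y_i|\}$ and $T=\sum_i\omega_i$. Then $aT\le2$, and for an absolute constant $c_0\in(0,1/8]$,
\[
w^TI_d(p)^{-1}w\le\frac1{b^2v}\sum_iw_i^2\,(1-c_0aT+\rho y_i+\omega_i)\qquad\text{for all }w\in H .
\]
\end{lemma}

\begin{proposition}\label{prop:flat}
There is $c>0$ such that for large $k$ and every symmetric norm, the condition $\lambda(1+\lambda|p|_\infty)\le c\log^2k$ implies $F(I_{d^*}(p))\le B$.
\end{proposition}
\begin{IEEEproof}
For large $k$ we have $d^*\ge3$. Let $\alpha=1-c_0aT\ge3/4$ and $t_i=(\rho y_i+\omega_i)/\alpha$. We know that $-1/d^*\le y_i\le\lambda|p|_\infty$, $\sum y_i=0$ and $\sum|y_i|\le2\lambda$. Hence $t_i\ge-1/2$ and
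\[
\sum|t_i|\le6\lambda\le\log^2k,\qquad0\le\sum t_i\le2T,\qquad\sum t_i^2\le9\sum y_i^2\le9T(1+\lambda|p|_\infty).
\]
Lemmas~\ref{lem:gain} and \ref{lem:gauss}(a), with $a\ge1/(4\lambda)$, give
\[
F(I_{d^*}(p))\le\sigma\sqrt\alpha\,\nn{\sqrt{1+t}\circ G}\le B\exp\Big(-\frac{c_0T}{8\lambda}+\frac{CT(1+\lambda|p|_\infty)}{\log^2k}\Big).
\]
The exponent is nonpositive if $c$ is small enough.
\end{IEEEproof}

\subsection{The medium privacy regime}
A \emph{profile} is a vector $q=(q_1,\dots,q_m)$, $m\ge0$, with positive entries and total mass $h=\sum_iq_i<1$. It represents the large atoms of $p$. For a probability measure $\mu$ on $(0,1)$ put
\[
J_\mu(h)=\int\frac{\tau(1-\tau)}{1-\tau h}\,d\mu(\tau),\qquad
K_\mu(q)=\int\Big(\tau\diag(1/q_i)+\frac{\tau^2}{1-\tau h}\one\one^T\Big)d\mu(\tau).
\]
Let $W_{\mu,q}\sim N(0,K_\mu(q)^{-1})$ be independent of $G$, and define
\begin{equation}\label{eq:Z}
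Z_{\mu,q}=\Big(W_{\mu,q},\ \frac{G_{m+1}}{\sqrt{\lambda J_\mu(h)}},\dots,\frac{G_k}{\sqrt{\lambda J_\mu(h)}}\Big)\in\R^k .
\end{equation}
When $\mu$ is the point mass at $\tau$ we use the subscript $\tau$. In that case
\begin{equation}\label{eq:point}
\frac1{J_\tau(h)}=\frac1\tau+\frac{1-h}{1-\tau},\qquad K_\tau(q)^{-1}=\frac{\diag(q)}\tau-qq^T .
\end{equation}

Given $m$, let $H'$ consist of the vectors in $H$ that vanish on $[m]$, and let $\Pi'$ be the orthogonal projection onto $H'$. Each $x\in H$ has a unique representation
\begin{equation}\label{eq:split}
x=\Pi t+w,\qquad t\in\R^m\text{ (padded with zeros)},\quad w\in H'.
\end{equation}
With $t_+=\sum_it_i$ we have $(\Pi t)(S)=t(S)-at_+$. Also, $w(S)$ has mean zero given $S\cap[m]$. Finally, suppose that $X$ has independent centered Gaussian coordinates, vanishes on $[m]$, and has total variance at most $2(k-m)$. Let $\bar X$ be the mean of its last $k-m$ coordinates. Then $\Pi'X-X$ differs from $\bar X\one_{[m]}$ by a constant vector, so
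\begin{equation}\label{eq:center}
\nn{\Pi'X-X}\le\kappa\sqrt{2m/(k-m)} .
\end{equation}

\begin{proposition}\label{prop:upper}
Fix $\delta\in(0,1/4)$ and let $J_\mu(0)\ge\delta/4$. Let $\nu$ be the law of
\[
d(\tau)=\big\lceil(k/\lambda)\min\{\tau/(1-\tau),\sqrt\xi\}\big\rceil,\qquad\tau\sim\mu ;
\]
one may also use $d(1/2)=d^*$. For $p_1\ge\dots\ge p_k$, let $m$ be the number of $p_i$ exceeding $\xi/\lambda$, and let $q=(1-\delta)(p_1,\dots,p_m)$. In the medium regime, uniformly in $\mu$, $p$ and the norm,
\[
F(I_\nu(p))\le(1-2\delta)^{-1/2}\nn{Z_{\mu,q}}+o(M).
\]
\end{proposition}
\begin{IEEEproof}
We have $m\le\lambda/\xi$. Every size $d$ in use has $a\le2\sqrt\xi/\lambda=o(1)$, and $\tau_{d(\tau)}-\tau=o(1)$ uniformly in $\tau$. Fix such a $d$ and write $\tau=\tau_d$. The events $E_0=\{S\cap[m]=\emptyset\}$ and $E_i=\{S\cap[m]=\{i\}\}$ have probabilities $1-o(1)$ and $(1-o(1))a$, because $ma=o(1)$. For $x$ as in \eqref{eq:split} we apply \eqref{eq:var} with
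\[
\phi=t_i/p_i\text{ on }E_i\ (1\le i\le m),\qquad\phi=\phi_0+g(S)\text{ on }E_0,\qquad\phi=0\text{ elsewhere},
\]
where $\phi_0=-(1-\delta)\tau t_+/(1-\tau h)$ and $g\in H'$ will be chosen below. Let $\bar p$ be the mean of $p_{m+1},\dots,p_k$.

\emph{The events $E_i$, $i\ge1$.} Here $\E[x(S)|E_i]=t_i-at_+$ and $\E[L|E_i]\le bp_i+3$. We also have $a/p_i\le2/\sqrt\xi$ and $(\sum|t_i|)^2\le\sum t_i^2/p_i$. Hence these events contribute at least
\[
(\tau-o(1))\sum t_i^2/p_i=(1-\delta)(\tau-o(1))\sum t_i^2/q_i
\]
to the right-hand side of \eqref{eq:var}.

\emph{The event $E_0$.} Given $E_0$, the set $S$ is a uniform $d$-subset of $k-m$ points. So \eqref{eq:mom} holds with parameters $\rho'\in[0,1]$ and $v'=(1+o(1))a$, where $v'\le d/(k-m)$. The mean $\bar L=\E[L|E_0]=1-\tau+bd\bar p$ satisfies $b/\lambda\le\bar L\le(1+o(1))(1-\tau h)$. We get
\begin{align*}
b\,\E[x(S)\phi\,|E_0]&=-\tau t_+\phi_0+bv'\ip wg,\\
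\E[\phi^2L\,|E_0]&\le\phi_0^2\bar L+2\phi_0bv'\ip gp+v'\sum_jg_j^2(\bar L+bp_j).
\end{align*}
Since $\ip gp^2\le(k-m)\bar p\sum p_jg_j^2$ and $bv'(k-m)\bar p\le\bar L$, the middle term is at most $\delta\phi_0^2\bar L+\delta^{-1}v'b\sum p_jg_j^2$. Therefore
\[
\E[\phi^2L\,|E_0]\le(1+\delta)\phi_0^2\bar L+v'\bar L\,g^TDg,\qquad D=\diag(1+2\lambda p_j/\delta)_{j>m}.
\]
Let $D'=\Pi'D\Pi'$, viewed as an operator on $H'$, and take $g=(b/\bar L)D'^{-1}w$. As $b^2v'=(1+o(1))\lambda\tau(1-\tau)$, the event $E_0$ contributes at least
\[
(1-\delta-o(1))\Big(\frac{\tau^2t_+^2}{1-\tau h}+\frac{\lambda\tau(1-\tau)}{1-\tau h}\,w^TD'^{-1}w\Big).
\]

\emph{Averaging over $d$.} Because $h\le1-\delta$, the functions $\tau$, $\tau^2/(1-\tau h)$ and $\tau(1-\tau)/(1-\tau h)$ are uniformly Lipschitz in $\tau$. Their $\mu$-integrals are at least $\delta^2/16$. Thus all the errors are relatively small, and eventually
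\[
x^TI_\nu(p)x\ge(1-2\delta)\big(t^TK_\mu(q)t+\lambda J_\mu(h)\,w^TD'^{-1}w\big).
\]
It follows that $F(I_\nu(p))\le(1-2\delta)^{-1/2}\nn{W_{\mu,q}+(\lambda J_\mu(h))^{-1/2}\Pi'X}$. Here $X_j=G_j+\sqrt{2\lambda p_j/\delta}\,G_j'$ for $j>m$, and $G'$ is an independent copy of $G$. By \eqref{eq:center}, removing $\Pi'$ costs $o(M)$. By Lemma~\ref{lem:gauss}(d), so does removing the terms with $G'$. What remains is $Z_{\mu,q}$.
\end{IEEEproof}

\section{Lower bound}\label{sec:lb}
We now show that the bounds of Sect.~\ref{sec:new} cannot be improved. This leads to the two main results.

\begin{theorem}\label{thm:medium}
As $e^\epsilon\to\infty$ and $k/e^\epsilon\to\infty$, uniformly over all symmetric norms,
\[
R=(1+o(1))\,\inf_\mu\,\sup_q\,\nn{Z_{\mu,q}} .
\]
Here $\mu$ ranges over the probability measures on $(0,1)$, $q$ ranges over the profiles of length at most $e^\epsilon$, and $Z_{\mu,q}$ is given by \eqref{eq:Z}.
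\end{theorem}

Let $\theta_u$ be the largest $\theta$ such that
\begin{equation}\label{eq:theta}
\E\max\Big\{4-2h,\ \frac\theta2|W|_\infty^2\Big\}^{u/2}\le2^u\quad\text{for all profiles }q,\quad\text{where }W\sim N(0,2\diag(q)-qq^T).
\end{equation}
The left side is at most $(4-2h)^{u/2}+C\theta^{u/2+1}h$, so $\theta_u>0$. Letting $q=(q_1)$ with $q_1\to1$ shows that $\theta_u<\infty$ and $\theta_1\le4\pi$. The inequalities $\max\{A,Y\}\le A+Y^2/(4A)$, $\E|W|_2^2\le2h$ and $\sqrt{4-2h}\le2-h/2$ show that $\theta_1\ge2\sqrt2$.

\begin{theorem}\label{thm:univ}
\begin{enumerate}
\item[(a)] Let $\theta<\theta_u$, $k\ge k_0(u,\theta)$ and $e^\epsilon\le\theta\log k$. Then $R=B$ for every symmetric norm. This value is attained by $Q_{d^*}$ with the estimator of Proposition~\ref{prop:est}.
\item[(b)] Let $\theta>\theta_u$, $k\to\infty$ and $\theta\log k\le e^\epsilon=o(k)$. Indicate the norm by a superscript. Then $\liminf R^{\ell_\infty}/B^{\ell_\infty}>1$. Moreover, for any choice of an $\epsilon$-private scheme $Q$ for each $k$,
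\[
\liminf\ \max\Big\{\frac{R^{\ell_2}(Q)}{R^{\ell_2}},\ \frac{R^{\ell_\infty}(Q)}{R^{\ell_\infty}}\Big\}>1 .
\]
\end{enumerate}
\end{theorem}

\subsection{Reduction to mixtures of subset selection schemes}
We use the H\'ajek--Le Cam theorem \cite[Thm.~3.11.5]{VW} in the following form. Suppose that for each $x\in H$ the log-likelihood ratio of $p+x/\sqrt n$ to $p$ equals $\ip{V_n}x-x^TIx/2+o_P(1)$, where $I\succ0$ and $V_n$ converges to $N(0,I)$ under $p$. Then every sequence of estimators satisfies $\liminf_n\sqrt n\sup_{p'}(\E\|\hat p-p'\|^u)^{1/u}\ge F(I)$.

\begin{proposition}\label{prop:red}
For every $\epsilon$-private $Q$ there is a $\nu$, not depending on the norm, with $R(Q)\ge\max_pF(I_\nu(p))$. Furthermore,
\[
R=\min_\nu\max_pF(I_\nu(p))\ge\max\{B,cR_0\}.
\]
In particular, by \eqref{eq:order}, $Q_{d^*}$ is order optimal for all $k$, $\epsilon$ and symmetric norms.
\end{proposition}
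\begin{IEEEproof}
Write the density of $Q(\cdot|i)$ with respect to a common dominating measure as $g\cdot(1+(\lambda-1)\pi_i)$. Here $g$ is the minimum of the $k$ densities, and $0\le\pi_i\le1$. This density equals
\[
\sum_{S\subseteq[k]}g_S\,(1+(\lambda-1)\one\{i\in S\}),\qquad g_S=g\prod_{j\in S}\pi_j\prod_{j\notin S}(1-\pi_j).
\]
Let $\beta_S=\int g_S\in[0,1]$. Then $Q$ is obtained by post-processing the scheme that outputs $S$ with probability $\beta_S(1+(\lambda-1)\one\{i\in S\})$. It suffices to consider such schemes. Their Fisher information $I_\beta(p)$ is linear in $\beta$.

Let $\beta$ depend on $n$. Pass to a subsequence along which the normalized risk tends to its lower limit $R'$ and $\beta$ converges; keep the name $\beta$ for the limit. At an interior point $p$ the scores $z_p(S)$ are bounded and centered, and their covariance tends to $I_\beta(p)$. Give the estimator an additional independent observation from $N(p,(n\eta)^{-1}\Id)$, with $\eta>0$. The theorem quoted above then yields $F(I_\beta(p)+\eta\Id)\le R'$ for all interior $p$.

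By Lemma~\ref{lem:convex} the same inequality holds after averaging $\beta$ over all permutations of $[k]$. The averaged scheme is a mixture of subset selection schemes of sizes $0,\dots,k$. The sizes $0$ and $k$ carry no information, so we move their weight to the size $1$. Letting $\eta\to0$ and using continuity in $p$, we obtain $\max_pF(I_\nu(p))\le R'$. For a fixed $Q$ this $\nu$ does not depend on the norm. Together with Proposition~\ref{prop:est}, this proves the first claim and the formula for $R$.

Since $I_\nu(p_U)\preceq\sigma^{-2}\Id$, we have $R\ge B$. Privatization does not increase Fisher information, so $R\ge\nn{Y_p}$ for $Y_p\sim N(0,\diag(p)-pp^T)$ and every $p$. In particular $R\ge c\|e_1-e_2\|$, where $e_i$ are the standard basis vectors. Finally, $\nn{\sqrt p\circ G}\le\nn{Y_p}+C\|\Pi p\|$, and $\|\Pi p\|\le\|\Pi e_1\|\le\|e_1-e_2\|$ by convexity. Hence $R_0\le CR$.
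\end{IEEEproof}

\subsection{Derivation of the lower bound}
\begin{proposition}\label{prop:lower}
Let $\nu$ be arbitrary, and let $\mu$ be the law of $\tau_d$ for $d\sim\nu$. Then $F(I_\nu(p_U))\ge\kappa/\sqrt{\lambda J_\mu(0)}$. In the medium regime, uniformly over $\nu$, the norm, and the profiles $q$ of length $m\le\lambda$,
\[
\max_pF(I_\nu(p))\ge(1-o(1))\nn{Z_{\mu,q}} .
\]
\end{proposition}
\begin{IEEEproof}
Take $p=q+(1-h)p_U$, with $q$ padded by zeros. Fix $d$, and write $x$ as in \eqref{eq:split}. Then
\[
L=1-\tau h+b\,q(S),\qquad b\,(\Pi t)(S)=-\tau t_++b\,t(S).
\]
Both depend only on $S\cap[m]$, so $\Pi t$ and $w$ are orthogonal for $I_d(p)$. By the Cauchy--Schwarz inequality,
\[
\frac{b^2(\Pi t)(S)^2}L\le\frac{\tau^2t_+^2}{1-\tau h}+b\sum_{i\in S\cap[m]}\frac{t_i^2}{q_i}.
\]
Next, $L\ge1-\tau h$, and \eqref{eq:mom} gives $b^2\E\,w(S)^2=b^2v|w|_2^2\le\lambda\tau(1-\tau)|w|_2^2$, because $v\le a$. Taking expectations and averaging over $d$, we get
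\[
x^TI_\nu(p)x\le t^TK_\mu(q)t+\lambda J_\mu(h)|w|_2^2 .
\]
Thus $F(I_\nu(p))\ge\nn{W_{\mu,q}+(\lambda J_\mu(h))^{-1/2}\Pi'G}$. The case $m=0$ is the first claim. In general, by \eqref{eq:center}, the right side differs from $\nn{Z_{\mu,q}}$ by $o(\kappa/\sqrt{\lambda J_\mu(h)})$. Since $J_\mu(h)\ge J_\mu(0)$, the first claim shows that this is $o(F(I_\nu(p_U)))$.
\end{IEEEproof}

\subsection{Asymptotic behavior of the risk}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:medium}]
Let $\Psi$ denote the inf-sup in the statement. Propositions~\ref{prop:red} and \ref{prop:lower} give $R\ge(1-o(1))\Psi$.

Conversely, fix $\delta\in(0,1/4)$ and choose $\mu$ within a factor $1+\delta$ of the infimum. Mix it with the point mass at $1/2$, giving the latter weight $\delta$. The new $K_\mu$ and $J_\mu$ are at least $1-\delta$ times the old ones, and now $J_\mu(0)\ge\delta/4$. Propositions~\ref{prop:est} and \ref{prop:upper} yield $R\le(1+C\delta)\Psi+o(M)$. By Proposition~\ref{prop:red}, $M=O(R)$. Since $\delta$ is arbitrary, the theorem follows.
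\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:univ}(a)]
Since $R\ge B$, it suffices to show that $F(I_{d^*}(p))\le B$ for all $p$. By Proposition~\ref{prop:flat} we may assume $\lambda(1+\lambda|p|_\infty)>c\log^2k$. For large $k$ this forces $\lambda\ge\sqrt{c/2}\,\log k$ and $|p|_\infty\ge2h_0$, where $h_0=c/(4\theta^2)$. We are then in the medium regime, with $\xi/\lambda\to0$ and $B\sim2\kappa/\sqrt\lambda$. By Lemma~\ref{lem:gauss}(c), $M=O(B)$.

Apply Proposition~\ref{prop:upper} to the point mass at $1/2$. The profile $q$ has mass $h\ge h_0$ and length at most $\lambda\le\log^2k$. Conditioning on $W=W_{1/2,q}$ and using Lemma~\ref{lem:gauss}(b) and \eqref{eq:point}, we find
\[
\nn{Z_{1/2,q}}^u\le(1+o(1))(B/2)^u\,\E\max\{A,\eta Y\},
\]
where $A=(4-2h)^{u/2}$, $Y=(\theta_u|W|_\infty^2/2)^{u/2}$ and $\eta=(\theta/\theta_u)^{u/2}<1$. By \eqref{eq:theta},
\[
\E\max\{A,\eta Y\}\le(1-\eta)A+\eta\,\E\max\{A,Y\}\le(1-\eta)(4-2h_0)^{u/2}+\eta2^u .
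\]
The last number is smaller than $2^u$ and depends only on $u$ and $\theta$. Choosing first $\delta$ small and then $k$ large gives $F(I_{d^*}(p))<B$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:univ}(b)]
If either assertion fails, the corresponding ratio tends to $1$ along a subsequence. We may assume that $2\log k/\lambda\to\gamma\in[0,2/\theta]$ along it. Put
\[
\Gamma(\tau,q)=\big(\E\max\{\gamma/J_\tau(h),|W_{\tau,q}|_\infty^2\}^{u/2}\big)^{1/u},\qquad\Gamma(\tau)=\sup_q\Gamma(\tau,q)<\infty .
\]
By the definition of $\theta_u$ we have $\Gamma(1/2)>2\sqrt\gamma$; for $\gamma=0$ this is immediate. Recall that $|G|_\infty/\sqrt{2\log k}\to1$ in $L^u$, and note that the mean of the coordinates of $Z_{\tau,q}$ tends to $0$ in $L^u$, uniformly in $q$. Hence $B^{\ell_\infty}\to2\sqrt\gamma$, and Theorem~\ref{thm:medium} gives
\begin{equation}\label{eq:Rinf}
\limsup R^{\ell_\infty}\le\Gamma(\tau)\qquad\text{for every }\tau\in(0,1).
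\end{equation}

\emph{Step 1: if $R(Q)\le(1+o(1))B$ for some norm, then $\liminf R^{\ell_\infty}(Q)\ge\Gamma(1/2)$.}
Let $\nu$ be given by Proposition~\ref{prop:red}, and let $\mu$ be the law of $\tau_d$. The first claim of Proposition~\ref{prop:lower} forces $\int\tau(1-\tau)\,d\mu\to1/4$. So $\mu$ converges weakly to the point mass at $1/2$. For each fixed $q$ we then have $J_\mu(h)\to J_{1/2}(h)$ and $K_\mu(q)\to K_{1/2}(q)$. The second claim of Proposition~\ref{prop:lower} and Fatou's lemma give $\liminf R^{\ell_\infty}(Q)\ge\Gamma(1/2,q)$. Now take the supremum over $q$.

Applied to a scheme that is optimal for $\ell_\infty$, Step 1 rules out $R^{\ell_\infty}/B^{\ell_\infty}\to1$. This proves the first assertion.

\emph{Step 2: $\Gamma(\tau)<\Gamma(1/2)$ for $\tau=1/2+x$ with $x>0$ small.}
If $h\le h_1$, then $\Gamma(\tau,q)\le\sqrt{\gamma/(\tau(1-\tau))}+C\sqrt{h_1}$. This bound is less than $\Gamma(1/2)$ when $h_1$ and $x$ are small. If $h>h_1$, then for small $x$, \eqref{eq:point} gives
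\[
\frac1{J_\tau(h)}=4-2h-4hx+O(x^2)\le\frac{1-h_1x/2}{J_{1/2}(h)},\qquad K_\tau(q)^{-1}\preceq\frac{K_{1/2}(q)^{-1}}{1+2x}.
\]
So $\Gamma(\tau,q)/\Gamma(1/2,q)$ is bounded by a constant less than $1$ on these profiles.

\emph{Step 3.} For the $\ell_2$ norm, $\nn{Z_{1/2,q}}\le C+2\kappa/\sqrt\lambda$ and $\kappa/\sqrt\lambda\to\infty$. Hence $R^{\ell_2}\sim B^{\ell_2}$ by Theorem~\ref{thm:medium}. If $R^{\ell_2}(Q)/R^{\ell_2}\to1$, then Steps 1 and 2 and \eqref{eq:Rinf} give $\liminf R^{\ell_\infty}(Q)/R^{\ell_\infty}>1$. This proves the second assertion.
\end{IEEEproof}

We close with a loss for which Theorem~\ref{thm:medium} can be evaluated in closed form. Let $\|x\|_{(s)}^2$ be the sum of the $s$ largest numbers among $x_1^2,\dots,x_k^2$.

\begin{corollary}\label{cor:top}
Let the loss be $\|\cdot\|_{(s)}^2$. Suppose that $s\to\infty$, $k/s\to\infty$ and $2se^{-\epsilon}\log(k/s)\to\gamma\in(0,\infty)$. Then
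\[
\lim_{n\to\infty}nr_n\longrightarrow\begin{cases}4\gamma&\text{if }\gamma\ge1,\\(1+\gamma)^2&\text{if }\gamma<1.\end{cases}
\]
For $\gamma<1$ the limit is attained by a subset size $d\sim k/(2s\log(k/s))$, whereas $R(Q_{d^*})^2\to2(1+\gamma)$.
\end{corollary}
\begin{IEEEproof}
We are in the medium regime. We use the standard fact that $\|G\|_{(s)}^2/(2s\log(k/s))\to1$ in probability and in mean. The projection $\Pi$ has a negligible effect, because the mean of the coordinates of $Z_{\mu,q}$ has variance $O(1/(kJ_\mu(h)))$. For fixed $\tau$, uniformly in $q$,
\[
\nn{Z_{\tau,q}}^2\le\frac h\tau+\frac\gamma{J_\tau(h)}+o(1)\le f(\tau)+o(1),\qquad f(\tau)=\max\Big\{\frac\gamma{\tau(1-\tau)},\frac{1+\gamma}\tau\Big\},
\]
since $h/\tau+\gamma/J_\tau(h)$ is affine in $h$ by \eqref{eq:point}.

Conversely, let $\mu$ have mean $\bar\tau$, and let $q$ have $m=\lfloor\sqrt s\rfloor$ equal entries. On vectors with zero sum, $K_\mu(q)$ acts as the scalar $\bar\tau m/h$. Thus $|W_{\mu,q}|_2^2\ge(1-o(1))h/\bar\tau$ with probability tending to $1$. Adding the $s-m$ largest squares among the other coordinates gives
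\[
\nn{Z_{\mu,q}}^2\ge(1-o(1))\big(h/\bar\tau+\gamma/J_\mu(h)\big).
\]
Now $J_\mu(0)\le\bar\tau(1-\bar\tau)$ and $J_\mu(h)\le\bar\tau$. Letting $h\to0$ and $h\to1$, we get $\sup_q\nn{Z_{\mu,q}}^2\ge(1-o(1))f(\bar\tau)$.

The function $f$ is smallest at $\tau=\max\{1/2,1/(1+\gamma)\}$, where it takes the stated value. The claims about single sizes follow from the same bounds, Propositions~\ref{prop:est}, \ref{prop:upper} and \ref{prop:lower}, and the H\'ajek--Le Cam theorem.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem:gauss}}\label{ap:gauss}
\emph{Two deterministic inequalities.} Let $g\in H$ be the expectation of the decreasing rearrangement of $G$. By Jensen's inequality $\|g\|\le\kappa$. By symmetry, the sum of the first $j$ entries of $g$ equals the sum of the first $j'=\min\{j,k-j\}$ entries, and it is nondecreasing in $j'$. Splitting the coordinates into $j'$ groups shows that this sum is at least $j'\,\E\max_{i\le k/j'}G_i\ge cj'\sqrt{\log(k/j')}$.

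Rado's theorem \cite[Ch.~2]{MOA} says that if a vector is majorized by another, then it is a convex combination of permutations of the latter. Hence $\|\Pi y\|\le A\kappa$ whenever, for every $j$, the sum of the $j$ largest entries of $\Pi y$ is at most $A$ times the corresponding sum for $g$. The former sum is at most $\min\{2j'|y|_\infty,\sqrt{j'}|y|_2\}$. Distinguishing $j'\le j_0$ from $j'>j_0$, we obtain
\begin{equation}\label{eq:maj1}
\|\Pi y\|\le C\kappa\Big(\frac{|y|_\infty}{\sqrt{\log(k/j_0)}}+\frac{|y|_2}{\sqrt{j_0}}\Big)\qquad(1\le j_0<k).
\end{equation}
If $y$ has at most $m\le\log^2k$ nonzero entries, that sum is at most $(1+m/k)\min\{j',m\}|y|_\infty$. Since $\E\max_{i\le k/m}G_i\sim\sqrt{2\log k}$, for such $y$
\begin{equation}\label{eq:maj2}
\|\Pi y\|\le(1+o(1))\,\kappa\,|y|_\infty/\sqrt{2\log k}.
\end{equation}

\emph{Proof of (c).} Use \eqref{eq:maj1} with $j_0=\sqrt k$, and note that $\E|\sqrt x\circ G|_2^u\le C$.

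\emph{Proof of (d).} Write $Y=\sqrt x\circ G=Y'+Y''$, where $Y'$ keeps the coordinates with $|Y_i|\le\xi/\sqrt\lambda$. By \eqref{eq:maj1} with $j_0=\sqrt{k\lambda}$, we have $\nn{Y'}=o(\kappa/\sqrt\lambda)$. Given their absolute values, the coordinates of $Y''$ have independent random signs. By Jensen's inequality the signs can be replaced by standard Gaussians at the cost of a factor $\sqrt{\pi/2}$. So $\nn{Y''}\le CR_0(\E|Y''|_2^u)^{1/u}$. Finally, $|Y''|_2^2\le\lambda\xi^{-2}\sum_iY_i^4$, and the $L^u$ norm of the right side is at most $C\lambda\xi^{-2}\sum_ix_i^2\le C/\xi$. Thus $\nn{Y''}=o(R_0)$.

\emph{A bound for permutation mixtures.} Let $X'$ have independent coordinates, with densities $1+\varphi_i$ relative to $N(0,1)$. Write $|\cdot|$ for the $L^2$ norm under the standard Gaussian measure. Put $U=|\sum_i\varphi_i|$ and $V=\sum_i|\varphi_i|^2$. We claim that
\begin{equation}\label{eq:mix}
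\sum_i|\varphi_i|\le\sqrt k\quad\Longrightarrow\quad\nn{X'}\le\kappa\big(1+CU/\sqrt k+CV/k\big).
\end{equation}
Permute the coordinates of $X'$ uniformly at random; this does not change $\nn{X'}$. Let $\Phi_j=\sum\varphi_{i_1}\otimes\dots\otimes\varphi_{i_j}$, where the sum is over distinct indices, and let $(k)_j=k!/(k-j)!$. The density of the permuted vector relative to the law of $G$ is $\sum_{A\subseteq[k]}\Phi_{|A|}(x_A)/(k)_{|A|}$. The terms are orthogonal, so the $\chi^2$-divergence between the two laws is
\[
\chi^2=\sum_{j=1}^k\frac{|\Phi_j|^2}{j!\,(k)_j}.
\]
Here $|\Phi_1|=U$. For $j\ge2$ fix $i_3,\dots,i_j$. The sum over $i_1\ne i_2$ equals $(\sum'\varphi_i)^{\otimes2}-\sum'\varphi_i^{\otimes2}$, where $\sum'$ omits the fixed indices. Its norm is at most $(U+\sqrt{jV})^2+V$. Hence $|\Phi_j|\le k^{(j-2)/2}(2U^2+3jV)$. Using $(k)_j\ge(k/e)^j$ and $U\le\sqrt k$, we get $\sqrt{\chi^2}\le C(U/\sqrt k+V/k)$. By the Cauchy--Schwarz inequality,
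\[
\nn{X'}^u\le\kappa^u+(\chi^2\,\E\|\Pi G\|^{2u})^{1/2}\le\kappa^u(1+C\sqrt{\chi^2}),
\]
which proves \eqref{eq:mix}.

Define $\Lambda\sim\sqrt{2\log k}$ by $e^{\Lambda^2/2}=k/\log^{10}k$. If a law is supported on $[-\Lambda,\Lambda]$ and has Lebesgue density at most $1$, then its function $\varphi$ satisfies
\begin{equation}\label{eq:trunc}
|\varphi|\le(\sqrt{2\pi}\,e^{\Lambda^2/2})^{1/2}\le2\sqrt k/\log^5k .
\end{equation}

\emph{Proof of (a).} Let $X=\sqrt{1+t}\circ G$ and $\Sigma=\sum t_i^2$. Call $i$ large if $t_i>1/2$. There are at most $\min\{2\log^2k,4\Sigma\}$ large indices, and their $t_i$ sum to at most $2\Sigma$. Obtain $X'$ from $X$ as follows: for each large $i$ with $|X_i|>\Lambda$, replace $X_i$ by an independent uniform variable on $[-1,1]$. For large $i$, \eqref{eq:trunc} applies and $|X_i-X_i'|\le2X_i^4/\Lambda^3$. Summing over these $i$ and using \eqref{eq:maj2} for $e_i$ gives $\nn{X-X'}\le C\kappa\Sigma/\log^2k$.

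For the other indices, the Hermite expansion is $\varphi_i=\sum_{j\ge1}(t_i/2)^j\mathrm{He}_{2j}/j!$, and its $j$th term has norm at most $|t_i|^j$. So $|\varphi_i|\le2|t_i|$ and $|\varphi_i-t_i\mathrm{He}_2/2|\le2t_i^2$. Therefore, for large $k$, we have $\sum|\varphi_i|\le\sqrt k$ and
\[
U\le\Big|\sum t_i\Big|+\frac{C\Sigma\sqrt k}{\log^5k},\qquad V\le\frac{C\Sigma k}{\log^{10}k}.
\]
Now (a) follows from \eqref{eq:mix} and the triangle inequality.

\emph{Proof of (b).} Let $X=(w,G_{m+1},\dots,G_k)$. Obtain $X'$ by clipping each $w_i$ to $[1-\Lambda,\Lambda-1]$ and adding an independent uniform variable on $[-1,1]$. By \eqref{eq:trunc} and \eqref{eq:mix}, $\nn{X'}\le(1+o(1))\kappa$. The vector $X-X'$ has at most $m$ nonzero entries, each bounded by $\max\{|w|_\infty-\Lambda,0\}+2$. Inequality \eqref{eq:maj2} completes the proof.

\section{Proof of Lemma~\ref{lem:gain}}\label{ap:gain}
We subtract from the linear statistic $w(S)$ a quadratic one that is orthogonal to all linear functions, and then apply \eqref{eq:CR}. In this appendix $C$ is an absolute constant. Assume $|w|_2=1$ and put $\Omega=\sum_i\omega_iw_i^2$. Since $T\le\sum|y_i|\le2b$, we have $aT\le2$. Also $y_i\ge-b/k\ge-1/2$ and $a/2\le v\le a$.

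\emph{(a) Quadratic statistics.} Let $A$ be a symmetric matrix with zero diagonal and zero row sums. Denote its rows by $A_i$ and its Frobenius norm by $|A|_F$, and put $A(S)=\sum_{i,j\in S}A_{ij}$. Let $\pi_j=(d)_j/(k)_j$. Grouping the terms by the number of distinct indices gives
\begin{equation}\label{eq:harm}
\E A(S)=0,\qquad\E[A(S)\one_S]=0,\qquad\E[A(S)\one_S\one_S^T]=2v_2A,
\end{equation}
where $v_2=\pi_2-2\pi_3+\pi_4=(d)_2(k-d)_2/(k)_4$. For $2\le d\le k/2$ we have $a^2/8\le v_2\le a^2$.

Let $S'$ be a uniform $(d-1)$-subset of $[k]$. It misses a given $i$ with probability at least $1/2$, and in that case $A(S'\cup\{i\})=2A_i(S')+A(S')$. Applying \eqref{eq:mom} and \eqref{eq:harm} to $S'$ gives
\[
\E[A(S)^2\,|\,i\in S]\le2\,\E(2A_i(S')+A(S'))^2\le8a|A_i|_2^2+4a^2|A|_F^2 .
\]
Now $L=1-\tau+b\,p(S)$ and $bp_i=y_i+b/k\le2+\omega_i$. Therefore
\begin{equation}\label{eq:AL}
\E[A(S)^2L]\le4a^2|A|_F^2+8a^2\sum_ibp_i|A_i|_2^2\le20a^2|A|_F^2+8a^2\sum_i\omega_i|A_i|_2^2 .
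\end{equation}

\emph{(b) Choice of $A$.} Let $r_i=\max\{y_i-1,0\}$, so that $0\le r_i\le\omega_i$ and $(y_i-r_i)y_i=\omega_i$. The mean $\bar r$ of the $r_i$ is at most $\min\{T/k,1/2\}$. The vector $z=y-r+\bar r\one\in H$ satisfies
\[
|z|_\infty\le2,\qquad|z|_2^2\le T,\qquad\ip zy=T,\qquad z_iy_i\le2\omega_i+T/k .
\]
Define
\[
A=wz^T+zw^T-\Pi\diag(\psi)\Pi,\qquad\psi_i=\frac{2k}{k-2}\Big(w_iz_i-\frac{\ip wz}{k(k-1)}\Big).
\]
The row sums of $A$ vanish. So does its diagonal, because $(\Pi\diag(\psi)\Pi)_{ii}=(1-2/k)\psi_i+k^{-2}\sum_j\psi_j=2w_iz_i$. Since $|\psi|_2\le C|w\circ z|_2\le C\min\{1,\sqrt T\}$, we have $|A|_F^2\le CT$ and $|A_i|_2^2\le C(1+Tw_i^2)$. With $aT\le2$, \eqref{eq:AL} becomes
\begin{equation}\label{eq:A1}
\E[A(S)^2L]\le C(a^2T+a\Omega).
\end{equation}

Next, $\ip wz\ip wy=(\ip wy-\ip wr)\ip wy\ge-\ip wr^2/4\ge-T\Omega/4$. Thus, for $k\ge6$,
\begin{align*}
w^TAy&=T+\Big(1+\frac2{(k-1)(k-2)}\Big)\ip wz\ip wy-\frac{2k}{k-2}\sum_iw_i^2z_iy_i\\
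&\ge T-\frac{T\Omega}2-6\Omega-\frac{3T}k\ \ge\ \frac T2-\frac{4\Omega}a .
\end{align*}
By \eqref{eq:harm} and $L=1+y(S)$,
\begin{equation}\label{eq:A2}
\E[w(S)A(S)L]=2v_2\,w^TAy\ge a^2T/8-8a\Omega .
\end{equation}

\emph{(c) Conclusion.} By \eqref{eq:mom} and \eqref{eq:harm}, the function $\phi=(w(S)-\eta A(S))/(bv)$ satisfies the hypothesis of \eqref{eq:CR} for every $\eta>0$. From \eqref{eq:mom}, \eqref{eq:A1} and \eqref{eq:A2},
\[
b^2v\,\E[\phi^2L]\le1+\rho\sum_iw_i^2y_i-\Big(\frac\eta4-C\eta^2\Big)\frac{a^2T}v+(16\eta+C\eta^2)\frac{a\Omega}v .
\]
Since $1\le a/v\le2$, a sufficiently small absolute constant $\eta$ gives the lemma.

\end{document}
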